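# Lagrangian duality for vector optimization of invex set-valued functions with an arbitrary closed convex constraint cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequential constraint qualification, expressed by uniform tangent sets to the epigraph, is introduced. Under it and a contingent form of invexity, Lagrangian duality theorems are proved for weak minimality (ordering cone with nonempty interior) and for proper minimality (ordering cone with a weakly compact base). No Lipschitz property is required. The constraint cone may have empty interior, provided that the spaces are complete and the epigraph is locally closed. In Banach spaces, the qualification is shown to be the weakest sufficient condition that can be stated by prescribing projections of uniform tangent sets.

**Keywords:** Invex set-valued function, vector optimization, constraint qualification, uniform tangent set, duality.

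## 1. Introduction

This paper concerns Lagrangian duality for vector optimization problems with set-valued data. The convex case was treated by Corley (1987), and invex set-valued functions were studied by Sach and Craven (1991) and Sach, Yen and Craven (1994). Song (1997) proved Lagrangian duality in the invex case. He assumed pseudo-Lipschitz data, an inclusion between the domains of their Clarke derivatives, a Robinson-type qualification, and a constraint cone with nonempty interior. For cones with interior, multiplier theorems under weaker convexity were later given by Yang, Li and Wang (2001) and Sach (2005). Flores-Bazán and Mastroeni (2013) characterized scalar strong duality through conic hulls of the image, and García-Castaño and Melguizo-Padial (2026) replaced linear multipliers by convex processes.

For cones without interior, multiplier rules are known for smooth data (Robinson, 1976) and under compactness conditions. The usual ones are the compactly epi-Lipschitz property (Borwein and Strojwas, 1985; Jourani and Thibault, 1995) and normal compactness (Mordukhovich, 2006; Zheng and Ng, 2006). The work closest to ours is that of Krastanov and Ribarska (2017) and Bivas, Krastanov and Ribarska (2018). Their strong tangential transversality requires the closed convex hull of the difference of two uniform tangent sets to contain a ball.

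In this note, we give a qualification which follows from Song's hypotheses, from Robinson's condition and from strong tangential transversality, and which is strictly weaker than the last of these. With it we prove both duality theorems of Song (1997) without the Lipschitz, domain and convexlikeness assumptions, and under a weaker form of invexity. Any closed convex constraint cone is allowed if the spaces are complete and the epigraph is locally closed. We then prove a converse in Banach spaces: whenever a family of tangent sets fails the qualification, some closed invex problem with those tangent sets has no multiplier. In particular, we find exactly the cones to which Song's theorem on weak minimality extends for closed data in Banach spaces.

## 2. Preliminaries

Let $X,Y,Z$ be real normed spaces. Products carry the sum norm. Let $S\subset Y$ be a pointed closed convex cone, $S\ne\{0\}$, and let $Q\subset Z$ be a closed convex cone. For a set $\Omega$, we write $d_\Omega$ for the distance function and $\Omega^+$ for the set of continuous linear functionals that are nonnegative on $\Omega$.

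Let $F:X\to 2^Y$ and $G:X\to 2^Z$ have nonempty values on $A\subset X$. We study the problem

$$\min F(x)\quad\text{s.t. } x\in A,\quad G(x)\cap(-Q)\neq\emptyset, \tag{1}$$

whose feasible set is denoted by $E$. Throughout, $x_0\in E$, $y_0\in F(x_0)$, $z_0\in G(x_0)\cap(-Q)$ and $p_0=(x_0,y_0,z_0)$. For a neighborhood $U$ of $x_0$, put

$$K_U=\overline{\operatorname{cone}}\,(F(E\cap U)+S-y_0).$$

The pair $(x_0,y_0)$ is a *local weak minimum solution* if $\operatorname{int}S\ne\emptyset$ and $(F(E\cap U)-y_0)\cap(-\operatorname{int}S)=\emptyset$ for some $U$. The latter condition is equivalent to $K_U\cap(-\operatorname{int}S)=\emptyset$. The pair is a *local proper minimum solution*, in the sense of Benson (1979), if $K_U\cap(-S)=\{0\}$ for some $U$. The solution is *global* if $U=X$.

The epigraph and the image of the problem are

$$\Gamma=\{(x,y,z)\mid x\in A,\ y\in F(x)+S,\ z\in G(x)+Q\},\qquad M=(F\times G)(A)+S\times Q.$$

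We write $\pi(x,y,z)=z$.

The contingent cone $T_\Gamma(p_0)$ consists of all $h$ with $\liminf_{t\downarrow0}t^{-1}d_\Gamma(p_0+th)=0$. Following Krastanov and Ribarska (2017), we call a nonempty bounded set $V$ a *uniform tangent set* to $\Gamma$ at $p_0$ if

$$\lim_{\Gamma\ni p\to p_0,\ t\downarrow0}\ \sup_{h\in V}\ t^{-1}d_\Gamma(p+th)=0 .$$

This form of the definition is due to Bivas, Ribarska and Valkov (2017). The Clarke tangent cone $C_\Gamma(p_0)$ consists of all $h$ for which $\{h\}$ is a uniform tangent set. It is a closed convex cone containing $\{0\}\times S\times Q$, and $T_\Gamma(p_0)+C_\Gamma(p_0)\subset T_\Gamma(p_0)$. The same notation is used for other sets. In particular, we put

$$T=T_{-Q}(z_0)=\overline{\operatorname{cone}}\,(-Q-z_0).$$

Let $R_C$ and $R_T$ be the closures of the projections of $C_\Gamma(p_0)$ and $T_\Gamma(p_0)$ on $Y\times Z$. Invexity of $(F\times G)|_A$ at $p_0$ means that $M-(y_0,z_0)\subset R_C$ (see Sach, Yen and Craven, 1994, and Song, 1997). We call $(F\times G)|_A$ *contingently invex* at $p_0$ if

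$$\operatorname{co}M-(y_0,z_0)\subset R_T. \tag{2}$$

Invexity implies (2), because $R_C$ is convex and $R_C\subset R_T$.

The converse is false. Take $A=X=Y=Z=\mathbb R$, $S=\mathbb R_+$, $Q=\{0\}$, $p_0=0$, $G(x)=x$ and $F(x)=x+x^2(1+\sin(1/x))$, with $F(0)=0$. Then $R_T=\{(v,w)\mid v\ge w\}$ contains $\operatorname{co}M$, while $R_C=\{(v,w)\mid v\ge w+|w|\}$ does not contain $M$.

Let $\mathcal D$ be a family of nonempty bounded subsets of $Z$. A sequence $(z_n^*)$ in $Q^+$ is called *singular for* $\mathcal D$ if $\|z_n^*\|=1$, $\langle z_n^*,z_0\rangle\to0$, and

$$\liminf_{n\to\infty}\ \inf_{z\in D}\langle z_n^*,z\rangle\ge0 \tag{3}$$

for every $D\in\mathcal D$. Let $\mathcal U$ be the family of all sets $\pi(V)$, where $V$ is a uniform tangent set to $\Gamma$ at $p_0$. Our two hypotheses are the following.

**(CQ)** No sequence is singular for $\mathcal U$.

**(CL)** Either $\operatorname{int}Q\neq\emptyset$, or $X,Y,Z$ are Banach spaces and $\Gamma$ has a closed intersection with some closed ball of positive radius about $p_0$.

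The cone $Q$ is *sequentially normally compact* (SNC) if $Q^+$ contains no weak\* null sequence of unit vectors. Every cone with an interior point $q$ is SNC, since there is $r>0$ with $\langle z^*,q\rangle\ge r\|z^*\|$ on $Q^+$.

Below, $\partial$ denotes Clarke's generalized gradient.

**Lemma 1** *Let $V$ be a uniform tangent set to $\Gamma$ at $p_0$. If $p_n\to p_0$ and $p_n^*\in\partial d_\Gamma(p_n)$, then $\limsup_n\sup_{h\in V}\langle p_n^*,h\rangle\le0$.*

**Proof.** Given $\varepsilon>0$, choose $\delta>0$ such that $d_\Gamma(p+th)\le\varepsilon t$ whenever $p\in\Gamma$, $\|p-p_0\|<\delta$, $0<t<\delta$ and $h\in V$.

Let $\|p'-p_0\|<\delta/2$. In computing $d_\Gamma(p')$, only points $p\in\Gamma$ with $\|p-p_0\|<\delta$ matter. For these, $d_\Gamma(p'+th)\le\|p'-p\|+\varepsilon t$. Hence $d_\Gamma(p'+th)-d_\Gamma(p')\le\varepsilon t$. The generalized directional derivative of $d_\Gamma$ at $p_n$ is therefore at most $\varepsilon$ on $V$ for large $n$. ∎

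The next lemma lets a function pass through a sequence of linear operators so slowly that the changes are negligible to first order. Put $\theta(r)=\log\log(1/r)$ for $0<r\le\exp(-1)$, and $\theta(r)=0$ for larger $r$. Given linear operators $J_0,J_1,\dots$ between two normed spaces, with $\|J_n\|\le m$, define

$$J[r]=(1-s)J_n+sJ_{n+1}\quad\text{when }\theta(r)=n+s,\ 0\le s<1 .$$

Put $\Phi(x)=J[\|x\|]x$ for $x\ne0$, and $\Phi(0)=0$. This function is continuous.

**Lemma 2** *Let $0<\delta\le\exp(-1)$. For $0<r\le r'\le\delta$,*

$$\|J[r']-J[r]\|\le\frac{2m\log(r'/r)}{\log(1/\delta)}. \tag{4}$$

*If $r=\max\{\|x\|,\|x'\|\}\in(0,\delta]$, then*

$$\|\Phi(x')-\Phi(x)-J[r](x'-x)\|\le\frac{2m\|x'-x\|}{\log(1/\delta)}. \tag{5}$$

**Proof.** The interpolated operator is $2m$-Lipschitz as a function of $\theta$, and $|\theta'(r)|\le1/(r\log(1/\delta))$ on $(0,\delta)$. This gives (4).

In (5) we may assume $\|x\|\le\|x'\|=r$. The left side is zero if $x=0$, and otherwise equals $\|(J[r]-J[\|x\|])x\|$. Now apply (4) and $\|x\|\log(r/\|x\|)\le r-\|x\|\le\|x'-x\|$. ∎

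## 3. Main results

We begin with conditions under which the qualification holds.

**Proposition 1** *Each of the following conditions implies* (CQ).

(a) *$Q$ is SNC and $\operatorname{cone}(z_0+\pi C_\Gamma(p_0))$ is dense in $Z$.*

(b) *$Q$ is SNC, $(F\times G)|_A$ is invex at $p_0$, and no nonzero element of $Q^+$ is nonnegative on $G(A)$.*

(c) *There are $D\in\mathcal U$ and a uniform tangent set $D'$ to $-Q$ at $z_0$ such that $0\in\operatorname{int}\overline{\operatorname{co}}\,(D-D')$.*

(d) *$Z$ is a Banach space containing no isomorphic copy of $\ell^1$, and every nonempty weakly compact subset of $Z$ belongs to $\mathcal U$.*

**Proof.** Suppose that $(z_n^*)$ is singular for $\mathcal U$.

(a) We have $\liminf\langle z_n^*,z\rangle\ge0$ for $z\in z_0+\pi C_\Gamma(p_0)$. By homogeneity, boundedness and density, this holds for all $z\in Z$. So $(z_n^*)$ is weak\* null, a contradiction.

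(b) The closed convex cone generated by $z_0+\pi C_\Gamma(p_0)$ contains $Q$, and by invexity it contains $G(A)$. No nonzero functional is nonnegative on it, so it equals $Z$. Thus (a) holds.

(c) Given $\varepsilon>0$, fix $t>0$ with $d_{-Q}(z_0+tw)\le\varepsilon t$ for all $w\in D'$. Then $\langle z_n^*,w\rangle\le\varepsilon-t^{-1}\langle z_n^*,z_0\rangle$ on $D'$. It follows that (3) holds for $\overline{\operatorname{co}}\,(D-D')$. This is impossible for unit functionals and a neighborhood of $0$.

(d) Applying (3) to $D$ and $-D$, we see that $z_n^*\to0$ uniformly on weakly compact sets. By the theorem of Ørno (1991), such sequences are always norm null if and only if $Z$ contains no copy of $\ell^1$. This is a contradiction. ∎

**Remark 1** Put $\hat F=F+S$ and $\hat G=G+Q$. Let $C\hat F$ and $C\hat G$ be their Clarke derivatives at $(x_0,y_0)$ and $(x_0,z_0)$, that is, the maps whose graphs are the Clarke tangent cones to their graphs. Apart from $\operatorname{int}S\ne\emptyset$ and $\operatorname{int}Q\neq\emptyset$, Theorem 3 of Song (1997) assumes:

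- **(S1)** $(F\times G)|_A$ is invex at $p_0$;
- **(S2)** $\hat F$ and $\hat G$ are pseudo-Lipschitz at $(x_0,y_0)$ and $(x_0,z_0)$, and $\operatorname{dom}C\hat F\supset\operatorname{dom}C\hat G\cap C_A(x_0)$;
- **(S3)** $0\in\operatorname{int}\overline{z_0+C\hat G(C_A(x_0))}$.

If $Q$ is SNC, these conditions imply (b). Indeed, let $z^*\in Q^+$ be nonnegative on $G(A)$, so that $\langle z^*,z_0\rangle=0$. Let $u\in C_A(x_0)$ and $w\in C\hat G(u)$. Choose $x_t=x_0+tu+o(t)$ in $A$. The pseudo-Lipschitz property gives $z_t=z_0+tw+o(t)$ in $\hat G(x_t)$. Hence $\langle z^*,w\rangle\ge0$, and (S3) forces $z^*=0$.

**Remark 2** For closed sets in Banach spaces, strong tangential transversality of $\Gamma$ and $X\times Y\times(-Q)$ at $p_0$ gives (c) by projection.

Robinson's condition $0\in\operatorname{int}(G(x_0)+G'(x_0)(A-x_0)+Q)$ also gives (c), when the spaces are complete, $A$ is closed and convex, and $F,G$ are single-valued and $C^1$. In that case the vectors $(u,F'(x_0)u,G'(x_0)u)$, with $u$ in a bounded part of $A-x_0$, form a uniform tangent set to $\Gamma$. Bounded parts of $-Q-z_0$ are uniform tangent sets to $-Q$. By the Robinson–Ursescu theorem, bounded parts suffice in Robinson's condition.

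We next estimate how far a tangent direction is from the feasible values. In the Banach case we use the familiar derivation of error bounds from Ekeland's principle (see Ioffe, 2017). The observation that a sequential compactness condition suffices for Clarke-type constructions in any Banach space goes back to the abstract extremal principle in Mordukhovich (2006, Section 2.5).

**Proposition 2** *Assume* (CL) *and* (CQ). *Then there is $\kappa\ge0$ such that, for every neighborhood $U$ of $x_0$,*

$$d_{K_U}(v)\le\kappa\,d_T(w)\quad\text{for all }(v,w)\in R_T. \tag{6}$$

**Proof.** By continuity, it is enough to consider $h=(u,v,w)\in T_\Gamma(p_0)$. Put $\Gamma_0=\{p\in\Gamma\mid\pi p\in-Q\}$. If $(x,y,z)\in\Gamma_0$, then $x\in E$ and $y\in F(x)+S$.

*Case 1: $\operatorname{int}Q\ne\emptyset$.* Suppose that the convex set $z_0+\pi C_\Gamma(p_0)$ misses $-\operatorname{int}Q$. Separation then gives a unit vector $z^*\in Q^+$ which vanishes at $z_0$ and is nonnegative on $\pi C_\Gamma(p_0)$. The constant sequence $z^*$ is singular for $\mathcal U$, contrary to (CQ).

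So there are $\bar h=(\bar u,\bar v,\bar w)\in C_\Gamma(p_0)$ and $r>0$ such that the ball of radius $r$ about $\bar w$ lies in $-Q-z_0$. Let $\lambda>d_T(w)/r$. Since $h+\lambda\bar h\in T_\Gamma(p_0)$, there are $t_n\downarrow0$ and points

$$p_n=p_0+t_n(h+\lambda\bar h)+o(t_n)\in\Gamma .$$

Choose $\mu\ge0$ and $q\in-Q$ with $\|w-\mu(q-z_0)\|<\lambda r$. For large $n$ there is $q_n\in-Q$ such that

$$\pi p_n=z_0+t_n\mu(q-z_0)+t_n\lambda(q_n-z_0).$$

For large $n$ this is a convex combination of points of $-Q$, so $p_n\in\Gamma_0$. Hence $v+\lambda\bar v\in K_U$, and (6) holds with $\kappa=\|\bar v\|/r$.

*Case 2: the spaces are complete and $\Gamma$ is closed near $p_0$.* Intersecting $\Gamma$ with a closed ball about $p_0$ does not change $d_\Gamma$ near $p_0$, so we may assume that $\Gamma$ is closed. Put $\varphi(p)=d_{-Q}(\pi p)$. We claim that, for some $\kappa$,

$$d_{\Gamma_0}(p)\le\kappa\varphi(p)\quad\text{for all }p\in\Gamma\text{ near }p_0. \tag{7}$$

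Otherwise there are $a_n\in\Gamma$ with $a_n\to p_0$ and $d_{\Gamma_0}(a_n)>2n\varphi(a_n)$. Ekeland's principle gives $p_n\in\Gamma$ which minimizes $\varphi+n^{-1}\|\cdot-p_n\|$ on $\Gamma$ and satisfies

$$\|p_n-a_n\|\le n\varphi(a_n)<\tfrac12d_{\Gamma_0}(a_n)\le\tfrac12\|a_n-p_0\| .$$

Thus $p_n\to p_0$ and $\pi p_n\notin-Q$.

By exact penalization, $p_n$ minimizes $\varphi+n^{-1}\|\cdot-p_n\|+2d_\Gamma$ on the whole space. The sum rule then gives $z_n^*\in\partial d_{-Q}(\pi p_n)$ and $p_n^*\in\partial d_\Gamma(p_n)$ with

$$\|z_n^*\circ\pi+2p_n^*\|\le1/n \tag{8}$$

(see Clarke, 1983, Propositions 2.4.3, 2.3.2 and 2.3.3).

The function $d_{-Q}$ is sublinear and $\pi p_n\notin-Q$. Hence $z_n^*\in Q^+$, $\|z_n^*\|=1$ and $\langle z_n^*,\pi p_n\rangle=\varphi(p_n)>0$. In particular,

$$0\ge\langle z_n^*,z_0\rangle\ge-\|\pi p_n-z_0\|\to0 .$$

By (8) and Lemma 1, (3) holds for every $D\in\mathcal U$. This contradicts (CQ) and proves (7).

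Now choose $t_n\downarrow0$ and $b_n=p_0+t_nh+o(t_n)\in\Gamma$. As $t\downarrow0$, the sets $t^{-1}(-Q-z_0)$ increase to a dense subset of $T$. Therefore $\varphi(b_n)/t_n\to d_T(w)$. By (7), there are $(x_n,y_n,z_n)\in\Gamma_0$ within distance $t_n(\kappa d_T(w)+o(1))$ of $b_n$. For large $n$ we have $x_n\in U$, so $(y_n-y_0)/t_n\in K_U$. This point is within $\kappa d_T(w)+o(1)$ of $v$, which proves (6). ∎

The following multiplier theorem needs neither an interior point nor a base of $S$.

**Theorem 1** *Assume* (CL) *and* (CQ), *and let $(F\times G)|_A$ be contingently invex at $p_0$. Then:*

(i) *the cone $K=K_X$ is convex, and $K_U=K$ for every neighborhood $U$ of $x_0$;*

(ii) *for every $y^*\in K^+$ there is $z^*\in Q^+$ such that $\langle z^*,z_0\rangle=0$ and*

$$\langle y^*,y\rangle+\langle z^*,z\rangle\ge\langle y^*,y_0\rangle\quad\text{for all }(y,z)\in M. \tag{9}$$

**Proof.** We always have $R_T\subset\overline{\operatorname{cone}}\,(M-(y_0,z_0))$. Together with (2), this shows that $R_T$ is the closed cone generated by $\operatorname{co}M-(y_0,z_0)$. So $R_T$ is convex.

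(i) Consider the convex cone

$$P=\{v\mid(v,w)\in R_T\text{ for some }w\in T\}.$$

By (6), $P\subset K_U$. Conversely, let $x\in E$ and $y\in F(x)+S$, and take $z\in G(x)\cap(-Q)$. Then $(y-y_0,z-z_0)\in R_T$ and $z-z_0\in T$, so $y-y_0\in P$. Hence $K_X\subset\overline P\subset K_U\subset K_X$.

(ii) Put $c=\kappa\|y^*\|$. Since $\langle y^*,v\rangle\ge-\|y^*\|d_K(v)$, inequality (6) gives $\langle y^*,v\rangle+c\,d_T(w)\ge0$ on $R_T$. Define

$$\chi(z)=\inf\{\langle y^*,v\rangle+c\,d_T(w+z)\mid(v,w)\in R_T\}.$$

Then $-c\|z\|\le\chi(z)\le c\,d_T(z)$, and $\chi$ is sublinear because $R_T$ is a convex cone.

By the Hahn–Banach theorem there is a linear functional $z^*\le\chi$. It is continuous and nonpositive on $-Q-z_0$. Hence $z^*\in Q^+$ and $\langle z^*,z_0\rangle=0$. For $(v,w)\in R_T$ we have $-\langle z^*,w\rangle\le\chi(-w)\le\langle y^*,v\rangle$. Now (9) follows from (2). ∎

We turn to the dual problem. Let $L^+(Z,Y)$ be the set of continuous linear operators $\Lambda:Z\to Y$ with $\Lambda(Q)\subset S$. Put

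$$L(\Lambda)=\bigcup_{x\in A}(F(x)+\Lambda G(x)),\qquad H(\Lambda)=\{y\in L(\Lambda)\mid(L(\Lambda)-y)\cap(-\operatorname{int}S)=\emptyset\}.$$

The dual problem is

$$\max H(\Lambda)\quad\text{s.t. }\Lambda\in L^+(Z,Y). \tag{10}$$

A pair $(\Lambda_0,y_0)$ with $\Lambda_0\in L^+(Z,Y)$ is a *global weak maximum solution* of (10) if $y_0\in H(\Lambda_0)$ and $(y_0-H(\Lambda))\cap(-\operatorname{int}S)=\emptyset$ for all $\Lambda\in L^+(Z,Y)$.

**Theorem 2** *Let $\operatorname{int}S\neq\emptyset$. Assume* (CL) *and* (CQ), *and let $(F\times G)|_A$ be contingently invex at $p_0$. If $(x_0,y_0)$ is a local weak minimum solution of (1), then it is a global one. Moreover, there is $\Lambda_0\in L^+(Z,Y)$ such that $\Lambda_0z_0=0$ and $(\Lambda_0,y_0)$ is a global weak maximum solution of (10).*

**Proof.** By Theorem 1(i), $K$ is convex and misses $-\operatorname{int}S$. So the solution is global, and there is a nonzero $y^*\in K^+\subset S^+$. Take $z^*$ from Theorem 1(ii), and take $e\in S$ with $\langle y^*,e\rangle=1$.

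As in Corley (1987) and Song (1997), put $\Lambda_0z=\langle z^*,z\rangle e$. Then $\Lambda_0\in L^+(Z,Y)$, $\Lambda_0z_0=0$ and $y_0\in L(\Lambda_0)$. By (9),

$$\langle y^*,y-y_0\rangle\ge0\quad\text{for all }y\in L(\Lambda_0). \tag{11}$$

Since $y^*$ is negative on $-\operatorname{int}S$, we get $y_0\in H(\Lambda_0)$.

Suppose that $\Lambda\in L^+(Z,Y)$, $y\in H(\Lambda)$ and $y_0-y\in-\operatorname{int}S$. Since $\Lambda z_0\in-S$, the point $y_0+\Lambda z_0\in L(\Lambda)$ lies in $y-\operatorname{int}S$. This contradicts $y\in H(\Lambda)$. ∎

**Remark 3** By Remark 1, Theorem 2 contains Theorem 3 of Song (1997).

When $\operatorname{int}Q=\emptyset$, it does not follow from convexity of $\overline{\operatorname{cone}}\,(M-(y_0,z_0))$ and a Slater-type condition. Take $F(x)=-x^2$ and $G(x)=x^3$ on $\mathbb R$, with $S=\mathbb R_+$, $Q=\{0\}$ and $p_0=0$. That cone is $\mathbb R^2$ and $G(\mathbb R)=\mathbb R$, but there is no multiplier.

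Closedness cannot be omitted from (CL) for any cone $Q$ without interior. Take $A=X=\mathbb R$, $F(x)=xe$ with $e\in\operatorname{int}S$, $G(0)=Z$, and $G(x)=Z\setminus(-Q)$ for $x\ne0$. The values of $G$ are dense, so invexity and (CQ) hold at $p_0=0$. Here $E=\{0\}$, while every $L(\Lambda)$ has points arbitrarily close to $-e$.

For proper minimality, put

$$\tilde H(\Lambda)=\{y\in L(\Lambda)\mid\overline{\operatorname{cone}}\,(L(\Lambda)+S-y)\cap(-S)=\{0\}\}$$

and consider

$$\max\tilde H(\Lambda)\quad\text{s.t. }\Lambda\in L^+(Z,Y). \tag{12}$$

*Global maximum solutions* of (12) are defined as for (10), with $\tilde H$ in place of $H$ and $S\setminus\{0\}$ in place of $\operatorname{int}S$.

**Theorem 3** *Let $S$ have a weakly compact base. Assume* (CL) *and* (CQ), *and let $(F\times G)|_A$ be contingently invex at $p_0$. If $(x_0,y_0)$ is a local proper minimum solution of (1), then it is a global one. Moreover, there is $\Lambda_0\in L^+(Z,Y)$ such that $\Lambda_0z_0=0$ and $(\Lambda_0,y_0)$ is a global maximum solution of (12).*

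**Proof.** By Theorem 1(i), $K$ is a closed convex cone with $K\cap(-S)=\{0\}$, so the solution is global. Let $\Theta$ be a weakly compact base of $S$. Strict separation of $K$ and $-\Theta$ gives $y^*\in K^+$ which is positive on $S\setminus\{0\}$.

Define $\Lambda_0$ as in the proof of Theorem 2. By (11), $y^*$ is nonnegative on $\overline{\operatorname{cone}}\,(L(\Lambda_0)+S-y_0)$. Hence $y_0\in\tilde H(\Lambda_0)$.

If $\Lambda\in L^+(Z,Y)$ and $y\in\tilde H(\Lambda)$, then

$$y_0-y=(y_0+\Lambda z_0)-\Lambda z_0-y\in L(\Lambda)+S-y .$$

So $y_0-y\notin-S\setminus\{0\}$. ∎

Theorem 3 contains Theorem 5 of Song (1997). There, a base that is only weakly compact required $F$ to be nearly convexlike. Theorem 1(i) now supplies the convexity needed for separation.

We now prove that (CQ) cannot be weakened, even when $F$ and $G$ are affine.

**Theorem 4** *Let $Y,Z$ be Banach spaces, $e\in S\setminus\{0\}$ and $z_0\in-Q$. Let $\mathcal D$ be a family of nonempty bounded subsets of $Z$ for which a singular sequence exists. Put*

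$$X=\mathbb R\times Z,\qquad F(\tau,z)=\tau e,\qquad G(\tau,z)=z_0+z,\qquad x_0=0,\qquad y_0=0 .$$

*Then there is a closed set $A\subset X$ with the following properties.*

(i) *$E=\{x_0\}$.*

(ii) *$\Gamma$ is closed, $(F\times G)|_A$ is invex at $p_0$, and $\mathcal D\subset\mathcal U$. If $\mathcal D$ contains all singletons, then $C_A(x_0)=X$.*

(iii) *For every $\Lambda\in L^+(Z,Y)$ we have $y_0\notin\tilde H(\Lambda)$. If $e\in\operatorname{int}S$, then also $y_0\notin H(\Lambda)$.*

**Proof.** *Step 1: choice of the sequence.* Let $(z_n^*)_{n\ge0}$ be singular for $\mathcal D$. If it is not weak\* null, it has a nonzero weak\* cluster point $z^*$. This functional belongs to $Q^+$, vanishes at $z_0$, and is nonnegative on every $D\in\mathcal D$. So the constant sequence $z^*/\|z^*\|$ is singular. We may therefore assume that $(z_n^*)$ is either weak\* null or constant.

The identity $2a=(a+b)+(a+c)-(b+c)$ shows that, among any three unit vectors, some two have a sum of norm at least $1/2$. Subsequences of singular sequences are singular. By Ramsey's theorem and a further extraction, we may assume that

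$$\|z_n^*+z_{n+1}^*\|\ge\tfrac12,\qquad|\langle z_n^*,z_0\rangle|<\exp(-2\exp(n+1))\qquad(n\ge0).$$

For $r>0$ with $\theta(r)=n+s$, $0\le s<1$, put $\zeta_r=(1-s)z_n^*+sz_{n+1}^*\in Q^+$. Its norm is at least $|1-2s|$. It is also at least $\frac14-|1-2s|$, because

$$\zeta_r=\tfrac12(z_n^*+z_{n+1}^*)+(\tfrac12-s)(z_n^*-z_{n+1}^*).$$

Moreover, $r>\exp(-\exp(n+1))$. Consequently,

$$\tfrac18\le\|\zeta_r\|\le1,\qquad|\langle\zeta_r,z_0\rangle|<r^2. \tag{13}$$

*Step 2: the set $A$.* For $x=(\tau,z)\ne0$, put

$$\psi(x)=\langle\zeta_{\|x\|},z\rangle-\|x\|^2,$$

and put $\psi(0)=0$. Let $A=\{x\mid\psi(x)\ge0\}$. Since $\psi$ is continuous, $A$ and $\Gamma$ are closed. On $A$ we have $\|x\|^2\le\|z\|\le\|x\|$, so $A$ lies in the unit ball.

If $x\in A\setminus\{0\}$, then (13) gives $\langle\zeta_{\|x\|},z_0+z\rangle>0$. Thus $G(x)\notin-Q$, which proves (i).

*Step 3: the distance to $A$.* For $0<\delta\le\exp(-1)$, put $\eta(\delta)=2\delta+2/\log(1/\delta)$. Apply Lemma 2 to $J_n(\tau,z)=\langle z_n^*,z\rangle$. For $x=(\tau,z)$ and $x'=(\tau',z')$ with $r=\max\{\|x\|,\|x'\|\}\in(0,\delta]$, we obtain

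$$|\psi(x')-\psi(x)-\langle\zeta_r,z'-z\rangle|\le\eta(\delta)\|x'-x\|. \tag{14}$$

Fix $\delta_0$ with $\eta(\delta_0)\le1/40$. We claim that

$$d_A(x)\le20\max\{0,-\psi(x)\}\quad\text{for }\|x\|\le\delta_0/2. \tag{15}$$

Let $a=-\psi(x)>0$. If $\|x\|\le20a$, the claim follows from $0\in A$. Otherwise, use (13) to choose a unit vector $b\in Z$ with $\langle\zeta_{\|x\|},b\rangle\ge1/10$, and put $x'=x+(0,20ab)$. Then $\|x\|\le r\le2\|x\|\le\delta_0$, so (4) gives $\|\zeta_r-\zeta_{\|x\|}\|\le\eta(\delta_0)$. By (14),

$$\psi(x')\ge-a+20a\left(\tfrac1{10}-2\eta(\delta_0)\right)\ge0 .$$

So $x'\in A$, and (15) follows.

*Step 4: tangent sets.* Let $D\subset Z$ be any nonempty bounded set satisfying (3). Since $\theta(r)\to\infty$ as $r\downarrow0$, we have $\liminf_{r\downarrow0}\inf_{w\in D}\langle\zeta_r,w\rangle\ge0$.

Let $x\in A$, $t>0$ and $0\neq u=(\sigma,w)\in[-1,1]\times D$. If $x$ and $x+tu$ have norm at most $\delta$, then (14) gives

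$$t^{-1}\psi(x+tu)\ge\inf_{0<r\le\delta}\langle\zeta_r,w\rangle-\eta(\delta)\|u\| .$$

Letting $\delta\downarrow0$ and using (15), we conclude that $[-1,1]\times D$ is a uniform tangent set to $A$ at $0$. Since $F$ and $G$ are continuous and affine,

$$\{((\sigma,w),\sigma e,w)\mid|\sigma|\le1,\ w\in D\}$$

is a uniform tangent set to $\Gamma$ at $p_0$. In particular, $\mathcal D\subset\mathcal U$. If $\mathcal D$ contains all singletons, then the cone $C_A(0)$ contains $[-1,1]\times Z$ and so equals $X$.

Now let $x=(\tau,z)\in A$, so that $|\tau|\le1$. The set $D=\{z\}$ satisfies (3). This is clear for a weak\* null sequence, and for a constant sequence it follows from $\psi(x)\ge0$. Hence

$$(F(x),G(x))-(y_0,z_0)=(\tau e,z)\in R_C .$$

Since $R_C$ is a convex cone containing $S\times Q$, this proves invexity and completes (ii).

*Step 5: absence of multipliers.* Step 4 with $D=\{0\}$ gives $(-1,0)\in C_A(0)$. So there are $(\tau_t,z_t)\in A$ with $\tau_t/t\to-1$ and $z_t/t\to0$ as $t\downarrow0$. For $\Lambda\in L^+(Z,Y)$, the points $l_t=\tau_te+\Lambda(z_0+z_t)$ belong to $L(\Lambda)$, and

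$$t^{-1}(l_t-\Lambda z_0)\to-e .$$

Since $-\Lambda z_0\in S$, we get $-e\in\overline{\operatorname{cone}}\,(L(\Lambda)+S)$. Thus $0\notin\tilde H(\Lambda)$. If $e\in\operatorname{int}S$, then $l_t\in\Lambda z_0-\operatorname{int}S\subset-\operatorname{int}S$ for small $t$. Thus $0\notin H(\Lambda)$. ∎

**Corollary 1** *Fix Banach spaces $Y,Z$ and cones $S,Q$ as above, with $\operatorname{int}S\ne\emptyset$. Consider all problems (1) with $X$ complete and $\Gamma$ closed, together with a local weak minimum solution $(x_0,y_0)$. Say that duality holds if $(\Lambda_0,y_0)$ is a global weak maximum solution of (10) for some $\Lambda_0$.*

(i) *Fix $z_0\in-Q$ and a family $\mathcal D$ of nonempty bounded subsets of $Z$. Duality holds for all such problems that are invex at $p_0$ and satisfy $\mathcal D\subset\mathcal U$ if and only if no sequence is singular for $\mathcal D$. The same is true with contingent invexity in place of invexity.*

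(ii) *Duality holds for all such problems satisfying* (S1)–(S3) *if and only if $Q$ is SNC.*

**Proof.** If $\mathcal D\subset\mathcal U$, a sequence singular for $\mathcal U$ is singular for $\mathcal D$. So (i) follows from Theorems 2 and 4.

Sufficiency in (ii) follows from Remark 1, Proposition 1(b) and Theorem 2. If $Q$ is not SNC, a weak\* null sequence of unit vectors in $Q^+$ is singular for the family of all singletons, with $z_0=0$. Apply Theorem 4 with $e\in\operatorname{int}S$. The resulting problem is invex at $p_0$, has continuous linear $F$ and $G$, and has $C_A(x_0)=X$. It therefore satisfies (S1)–(S3), and duality fails. ∎

Corollary 1 concerns classes of problems. An individual problem may have a multiplier although (CQ) fails.

Part (i) also shows that the restriction on $Z$ in Proposition 1(d) is exact. If $Z$ contains $\ell^1$, Ørno's theorem provides a sequence singular for the weakly compact sets, with $Q=\{0\}$.

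The last example satisfies (CQ) although $Q$ is not compactly epi-Lipschitz, $Z$ is not an Asplund space, and strong tangential transversality fails.

**Example 1** Let $\mathcal L$ be the Orlicz space on $[0,1]$ with norm

$$\|a\|=\inf\Big\{\lambda>0\ \Big|\ \int\exp(|a|/\lambda)\le2\Big\}.$$

Then $\|a\|_1\le\|a\|$, and $\|1_B\|=1/\log(1+1/|B|)$ for a set $B$ of measure $|B|>0$. The latter norm tends to $0$ with $|B|$, so the positive cone $\mathcal L_+$ has empty interior.

Put $Z=\mathcal L\times\mathbb R$ and $Q=\mathcal L_+\times\{0\}$. Since $Q$ has no interior in its span, it is not compactly epi-Lipschitz (Borwein, Lucet and Mordukhovich, 2000). Since $\mathcal L$ contains a copy of $\ell^\infty$, the space $Z$ is not Asplund.

*The cone $Q$ is SNC.* It suffices to check this for $\mathcal L_+$, where it is the dual positive Schur property studied by Wnuk (2013). Suppose that positive unit functionals $a_n^*$ are weak\* null. Passing to a subsequence, we may assume $n\langle a_n^*,1\rangle<1/4$. Choose $a_n\ge0$ with $\|a_n\|\le1$ and $\langle a_n^*,a_n\rangle>1/2$, and put $a=\sup_na_n1_{\{a_n>n\}}$. Then

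$$\int\exp(a/2)\le1+2\sum_n\exp(-n/2)<\infty,$$

so $a\in\mathcal L$. But $\langle a_n^*,a\rangle>1/4$ for all $n$, a contradiction.

*The problem.* Let $\mathbb E_n$ be the conditional expectation for the dyadic partition of order $n$. Apply Lemma 2 to $J_n=I-\mathbb E_n:\mathcal L\to L^1$, and put $\rho(a)=\|\Phi(a)\|_1$. For each $b$ we have $J[r]b\to0$ in $L^1$ as $r\downarrow0$. By (5), $\rho$ is Lipschitz near $0$, and $(\rho(a+tb)-\rho(a))/t\to0$ as $a\to0$ and $t\downarrow0$.

Take $A=X=Z$, $Y=\mathbb R$, $S=\mathbb R_+$, $p_0=0$, and

$$F(a,\alpha)=-\int a,\qquad G(a,\alpha)=(a,\alpha-\rho(a)).$$

The origin solves (1), and $\Gamma$ is closed. The cone $C_\Gamma(0)$ contains $((b,\beta),-\int b,(b,\beta))$ for every $(b,\beta)\in Z$. Thus invexity and condition (a) of Proposition 1 hold, and Theorem 2 applies.

*Condition* (c) *fails.* Let $V$ be a uniform tangent set to $\Gamma$ at $0$, with elements $((b,\beta),v,(c,\gamma))$. Then $c\ge b$. The Lipschitz property of $\rho$ gives $\gamma-\beta+\rho(tb)/t\to0$ uniformly on $V$ as $t\downarrow0$. Since $\rho(tb)/t\to0$ for each $b$, we have $\gamma=\beta$. Therefore $\rho(tb)/t\to0$ uniformly on $V$.

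Given $\varepsilon>0$, fix $t$ such that $\rho(tb)/t<\varepsilon$ on $V$. If $\|b\|\ge\varepsilon$, then $\|J[t\|b\|]b\|_1<\varepsilon$. So $b$ is within $\varepsilon$ in $L^1$ of a dyadic step function of order at most $\theta(t\varepsilon)+1$. The remaining $b$ are within $\varepsilon$ of $0$. Hence the components $b$ form a totally bounded subset of $L^1$.

Let $B_{k,m}$ be the set of $s\in[0,1]$ for which the fractional part of $ms$ is less than $1/k$. For fixed $k$, the functions $k1_{B_{k,m}}$ converge weak\* to $1$ in $L^\infty$ as $m\to\infty$. So we can choose $m(k)$ such that

$$\Big|k\int_{B_{k,m(k)}}b-\int b\Big|\le1$$

for all these $b$. The functionals $\ell_k(c,\gamma)=k\int_{B_{k,m(k)}}c$ belong to $Q^+$. They are bounded below on $\pi(V)+Q$ uniformly in $k$, whereas $\|\ell_k\|\ge\log(1+k)$. Every uniform tangent set $D'$ to $-Q$ at $0$ lies in $-Q$. Consequently $\overline{\operatorname{co}}\,(\pi(V)-D')$ contains no ball about $0$.
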